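\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}\newtheorem{remark}{Remark}

\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\C{\mathbb{C}}
\def\CC{\mathrm{C}}
\def\E{\mathrm{E}}
\def\LL{\mathrm{L}}
\def\KK{\mathrm{K}}
\def\PP{\mathrm{P}}
\def\QQ{\mathrm{Q}}
\def\TT{\mathrm{T}}
\def\HH{\mathcal{H}}
\def\ii{\mathrm{i}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Linear-quadratic optimal sampled-data control problems in Hilbert spaces: stabilizability criterion, Nyquist bound and Riccati theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study an autonomous linear control system in a Hilbert space, with an admissible (possibly unbounded) control operator, and an infinite-horizon quadratic cost whose weights are bounded, coercive in the control and detectable in the state. Our first result characterizes the systems for which, along some sequence of sampling times, every initial state has a piecewise constant control of finite cost. This happens if and only if the Hautus test holds and the resolvent of the generator is bounded at the high frequencies of the closed right half-plane. No compactness, analyticity or spectral decomposition is assumed, and the control space may be infinite-dimensional. We then show that, under this criterion, every sequence of sampling times with periods at most $\eta<\pi/\Omega$ is suitable, where $\Omega$ is the largest frequency of the unstable spectrum. The constant $\pi$ is optimal, and for each constant period we give an exact test. Under the same criterion, we express the optimal sampled-data control as a Riccati feedback and prove that it converges to the optimal permanent control as the periods tend to zero. The convergence holds in $\LL^2$ at the rate of best piecewise constant approximation, and it is uniform if the control operator is bounded or the semigroup is analytic.
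\end{abstract}

\section{Introduction}

Linear-quadratic theory is the standard way of turning an open-loop property of a linear control system into a feedback law. If every initial state admits a control of finite cost, then the optimal cost is a quadratic form and, under a detectability assumption, the optimal trajectories decay exponentially. This holds for ordinary differential equations and for large classes of partial differential equations with internal or boundary controls (see, e.g., \cite{CZ,WR}).

That theory deals with \textit{permanent controls}, which are arbitrary square-integrable functions of time. A digital device produces \textit{sampled-data controls}, which stay constant between consecutive \textit{sampling times}. In finite dimension, nothing is lost in the limit of fast sampling. Bourdin and Tr\'elat \cite{BT1} proved that, over a finite horizon, the optimal sampled-data controls are given by a Riccati recursion and converge pointwise to the optimal permanent control. They later treated the infinite horizon \cite{BT2} and nonlinear problems \cite{BT3}. The key step in \cite{BT2} is that controls of finite cost still exist after sufficiently fine sampling, in line with the classical results of Kalman, Ho and Narendra \cite{KHN} and of Hautus \cite{Hautus}.

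In infinite dimension this step can fail, and it has mostly been studied under structural assumptions. Rosen and Wang \cite{RW1,RW2} proved the convergence of the sampled Riccati operators under a stabilizability assumption that is uniform in the period, which they checked when the unstable part of the system is finite-dimensional. Logemann, Rebarber and Townley \cite{LRT} showed that a compact stabilizing feedback survives fast sampling if the control operator is bounded or the semigroup is analytic (see \cite{KK,Wakaiki} for related results). Periodic sampling with finitely many inputs is well understood. After the work of Rebarber and Townley \cite{RT}, Logemann \cite{Logemann} gave necessary and sufficient conditions for systems with finitely many inputs and outputs. They require the system to split into a finite-dimensional part and an exponentially stable part. With infinitely many inputs no such splitting is available. In that case Liu, Wang and Yu \cite{LWY} reformulated stabilizability, for a given period, as a weak observability inequality for the sampled adjoint system. To our knowledge, no general criterion in terms of the generator and the control operator was known.

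We consider the system $\dot q=Aq+Bu$, where $A$ generates a strongly continuous semigroup on a Hilbert space and $B$ is any admissible control operator. We answer three questions.
\begin{enumerate}
\item \textit{Which systems can be stabilized by sampled-data controls?} Theorem~\ref{thm1} shows that they are exactly those for which there is $c>0$ such that
\begin{equation}\label{SH}
\Vert\varphi\Vert\leq c\Big(\Vert(\lambda-A^*)\varphi\Vert+\frac{\Vert B^*\varphi\Vert}{1+|\lambda|}\Big)\qquad\text{for all $\re\lambda\geq0$ and $\varphi\in D(A^*)$.}
\end{equation}
Equivalently, permanent controls of finite cost exist and the uncontrolled system is already stable at high frequencies. If \eqref{SH} holds, a single bounded gain stabilizes the system for all sufficiently fine samplings. If it fails, a generic initial state has no piecewise constant control of finite cost with a positive dwell time, even if the sampling times and the dwell time depend on that state.

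\item \textit{How fast must one sample?} Theorem~\ref{thm2} shows that, under \eqref{SH}, any sampling whose periods are at most $\eta<\pi/\Omega$ is stabilizing, where $\Omega$ is the largest frequency of the unstable spectrum. This Nyquist bound does not depend on $B$, nor on how far $A$ is from being normal. Theorem~\ref{thm3} gives a necessary and sufficient condition for each constant period.

\item \textit{Do the Riccati theory and the convergence result of \cite{BT1} persist over an infinite horizon?} Under \eqref{SH} they do (Theorems~\ref{thm4} and~\ref{thm5}). The loss in cost is comparable to the squared $\LL^2$-distance from the optimal permanent control to the sampled-data controls. Uniform convergence of the controls is proved under an additional estimate, which covers bounded control operators and analytic semigroups.
\end{enumerate}

The main difficulty is that the unstable spectrum need not be separated from the rest of the spectrum. We replace the missing spectral subspace with the adjoint trajectories that are bounded in the past, taken in a space of sequences of states. Every failure of stabilizability produces such a trajectory, invisible at the sampling times. We show that it is an entire function of exponential type, so that Carlson's theorem applies. Several ingredients are borrowed. The high-frequency condition and Lemma~\ref{lemsplit} come from the work of Blake \cite{Blake} and of Batty, Blake and Srivastava \cite{BBS}. Spaces of sequences are a classical tool in spectral theory (see, e.g., \cite{NP}), and limits of translated sampling sets go back to Beurling \cite{Beurling}. The duality with weak observability is that of \cite{TWX,LWY}, and Lemma~\ref{lemalias} adapts an argument of Pr\"uss \cite{Pruss}.

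\section{Stabilizability by sampled-data controls}\label{sec2}

We begin with some notations. Let $X$ and $U$ be complex Hilbert spaces, with scalar products linear in the first argument. We set $\LL^2:=\LL^2(0,\infty;U)$ and $\C_+:=\{\lambda\in\C \mid \re\lambda\geq0\}$. The letter $c$ denotes positive constants that may change from line to line.

Let $A$ generate a strongly continuous semigroup on $X$, and write $S(t):=e^{tA^*}$. We fix $a\geq1$ such that $\Vert S(t)\Vert\leq ce^{(a-1)t}$ for $t\geq0$.

\subsection{Preliminaries on the linear-quadratic problem}

We consider the control system
\begin{equation}\label{sys}
\dot q(t)=Aq(t)+Bu(t),\qquad q(0)=q_0\in X,
\end{equation}
where $B^*\in\mathcal{L}(D(A^*),U)$. We assume that $B$ is \textit{admissible}: for every $T>0$, the map $\varphi\mapsto B^*S(\cdot)\varphi$ extends to a bounded operator from $X$ to $\LL^2(0,T;U)$, for which we keep the same notation.

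The following facts can be found in \cite[Chapter 4]{TW}. For every locally square-integrable $u$, System~\eqref{sys} has a unique continuous solution, in the sense that $\frac{d}{dt}\langle q,\varphi\rangle=\langle q,A^*\varphi\rangle+\langle u,B^*\varphi\rangle$ for all $\varphi\in D(A^*)$. Moreover
\begin{gather}
\max_{[0,T]}\Vert q\Vert\leq c_T\big(\Vert q_0\Vert+\Vert u\Vert_{\LL^2(0,T)}\big),\label{adm}\\
\langle q(T),\varphi\rangle=\langle q_0,S(T)\varphi\rangle+\int_0^T\langle u(t),B^*S(T-t)\varphi\rangle\,dt\qquad\text{for $\varphi\in X$},\label{dual}\\
\Vert B^*(\lambda-A^*)^{-1}\Vert\leq c\,(\re\lambda)^{-1/2}\qquad\text{for $\re\lambda\geq a$}.\label{admres}
\end{gather}
Averaging \eqref{adm} over the initial time gives
\begin{equation}\label{avg}
\Vert q(t+T)\Vert^2\leq c_T\int_t^{t+T}\big(\Vert q\Vert^2+\Vert u\Vert^2\big)\qquad\text{for $t\geq0$}.
\end{equation}
We will use the following bounded operators from $X$ to $U$:
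\begin{equation}\label{defJ}
G:=B^*(a-A^*)^{-1},\qquad J(t):=B^*\int_0^tS(\tau)\,d\tau=G\Big(a\int_0^tS(\tau)\,d\tau+I-S(t)\Big).
\end{equation}
A constant control $v$ produces the trajectory $e^{tA}q_0+J(t)^*v$.

The cost is
$$\CC(q_0,u):=\frac12\int_0^\infty\langle Wq(t),q(t)\rangle+\langle Ru(t),u(t)\rangle\,dt,$$
where $W\geq0$ and $R$ are bounded and self-adjoint. We assume that $R$ is coercive and that $W$ is \textit{detectable}: $A+DW^{1/2}$ generates an exponentially stable semigroup for some $D\in\mathcal{L}(X)$. Any coercive $W$ is detectable. The next statement is standard, and its proof is recalled in Section~\ref{secprop}.

\begin{proposition}\label{prop1}
If $\CC(q_0,u)<\infty$, then $q(t)\to0$ as $t\to\infty$, and
\begin{equation}\label{detect}
\sup_{t\geq0}\Vert q(t)\Vert^2+\int_0^\infty\big(\Vert q\Vert^2+\Vert u\Vert^2\big)\leq c\big(\Vert q_0\Vert^2+\CC(q_0,u)\big).
\end{equation}
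Let $\E$ be a closed subspace of $\LL^2$ in which every $q_0$ has a control of finite cost. Then $\CC(q_0,\cdot)$ has a unique minimizer $u^*_\E$ in $\E$, and the minimum is $\frac12\langle\KK_\E q_0,q_0\rangle$ for a bounded operator $\KK_\E\geq0$. Moreover, for every $v\in\E$,
\begin{equation}\label{pyth}
\CC(q_0,u^*_\E+v)=\CC(q_0,u^*_\E)+\CC(0,v).
\end{equation}
\end{proposition}

The pair $(A,B)$ is said to be \textit{optimizable} if every $q_0$ has a control of finite cost in $\E=\LL^2$. We then write $u^*$, $q^*$ and $\KK$ for the optimal permanent control, its trajectory and the operator $\KK_{\LL^2}$.

As in \cite{BT1}, a sampling is described by its periods. Let $\Delta$ be the set of sequences $h=(h_n)_{n\in\N}$ of positive numbers with infinite sum, and let $\Vert h\Vert_\Delta:=\sup_nh_n$. The sampling times are $s_n=s_n^h:=h_0+\dots+h_{n-1}$, with $s_0=0$. We denote by $\E_h$ the space of all $u\in\LL^2$ that are constant on each $[s_n,s_{n+1})$, and by $\Pi_h$ the orthogonal projection onto $\E_h$.

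We say that $h$ is \textit{stabilizing} if every $q_0$ has a control of finite cost in $\E_h$, and we then write $u_h^*$, $q_h^*$ and $\KK_h$. By \eqref{detect}, the cost is finite exactly when $u$ and $q$ are square-integrable. Hence these notions do not depend on $W$ and $R$.

\subsection{Stabilizability criterion}

We introduce the Hautus condition and the high-frequency condition.
\begin{itemize}
\item[(H)] For every $\lambda\in\C_+$ there is $c_\lambda>0$ such that $\Vert\varphi\Vert\leq c_\lambda\big(\Vert(\lambda-A^*)\varphi\Vert+\Vert B^*\varphi\Vert\big)$ for all $\varphi\in D(A^*)$.
\item[(HF)] There is $\omega_1>0$ such that $(\lambda-A)^{-1}$ exists and is uniformly bounded on $\{\lambda\in\C_+\mid|\im\lambda|\geq\omega_1\}$.
\end{itemize}
Condition (HF) does not involve $B$, and it is unchanged if $A$ is replaced with $A^*$. Our first main result reads as follows.

\begin{theorem}\label{thm1}
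The following assertions are equivalent.
\begin{enumerate}
\item Some $h\in\Delta$ is stabilizing.
\item There are a function $\psi:[0,\infty)\to[0,\infty)$ and a non-meager set of initial states, each of which has a piecewise constant control of finite cost with at most $k\psi(t)$ jumps in $[0,t]$ for every $t$. Here the integer $k$ and the jump times may depend on the initial state.
\item Inequality~\eqref{SH} holds for some $c>0$.
\item Conditions {\rm(H)} and {\rm(HF)} hold.
\item The pair $(A,B)$ is optimizable and {\rm(HF)} holds.
\item There are $F\in\mathcal{L}(X,U)$ and $\eta,\alpha,c>0$ with the following property. For every measurable function $\sigma$ with $\max(0,t-\eta)\leq\sigma(t)\leq t$, the feedback $u(t)=Fq(\sigma(t))$ gives $\Vert q(t)\Vert\leq ce^{-\alpha t}\Vert q_0\Vert$ for all $t\geq0$ and $q_0\in X$.
\end{enumerate}
\end{theorem}

\begin{remark}
Assertion 2, with $\psi(t)=1+t$, covers nonlinear and event-triggered strategies with a positive dwell time. Assertion 6 covers the sample-and-hold feedback $u=Fq(s_n)$ on $[s_n,s_{n+1})$ for every $h$ with $\Vert h\Vert_\Delta\leq\eta$, without prior knowledge of $h$. It also covers permanent feedback and small variable delays.
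\end{remark}

\begin{remark}
Under (HF), the theorem says that (H) characterizes optimizability. Hautus-type conditions are known to be necessary in general \cite{WR}. Their sufficiency has been proved under structural assumptions, for instance for parabolic systems with compact resolvent \cite{BaTa} (see also \cite{KWY}, and \cite{Takahashi} for bounded operators). Every generator of an analytic semigroup satisfies (HF), whether its resolvent is compact or not.
\end{remark}

The criterion also determines the best decay rate. Let $\alpha_{\rm p}$ be the supremum of all $\alpha$ such that $(A+\alpha,B)$ is optimizable, and let $\alpha_\infty$ be the supremum of all $\alpha$ such that $A+\alpha$ satisfies (HF).

\begin{corollary}\label{cor}
Assume {\rm(H)} and {\rm(HF)}. Consider all feedbacks $u=Fq(s_n)$ on $[s_n,s_{n+1})$, with $F\in\mathcal{L}(X,U)$ and $\Vert h\Vert_\Delta<\infty$. The supremum of the rates $\alpha$ for which one of them gives an estimate $\Vert q(t)\Vert\leq ce^{-\alpha t}\Vert q_0\Vert$ is $\min(\alpha_{\rm p},\alpha_\infty)$.
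\end{corollary}

\subsection{Choice of the sampling times}

Under (HF), the unstable spectrum $\Sigma:=\mathrm{spec}(A^*)\cap\C_+$ is compact. We set
$$\Omega:=\max_{\lambda\in\Sigma}|\im\lambda|,$$
with $\Omega=0$ if $\Sigma$ is empty, and $\pi/0=\infty$.

A set $\HH\subset\Delta$ is said to be \textit{invariant} if $\sup_{h\in\HH}\Vert h\Vert_\Delta<\infty$ and $(h_{n+1})_{n\in\N}\in\HH$ whenever $h\in\HH$. It is \textit{uniformly stabilizing} if, in addition, all its elements are stabilizing and $\sup_{h\in\HH}\Vert\KK_h\Vert<\infty$.

\begin{theorem}\label{thm2}
Assume {\rm(H)} and {\rm(HF)}. For every $0<\eta<\pi/\Omega$, the set of all $h$ with $\Vert h\Vert_\Delta\leq\eta$ is uniformly stabilizing.

More generally, let $\ell,\delta>0$ and let $m\geq1$ be an integer with $m/\ell>\Omega/\pi$. Let $\HH$ be the set of all $h$ such that every closed interval of length $\ell$ in $[0,\infty)$ contains $m$ sampling times at mutual distances at least $\delta$. Then $\HH$ is uniformly stabilizing.
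\end{theorem}

\begin{remark}
The constant $\pi$ is optimal. For $A=\mathrm{diag}(\ii\Omega,-\ii\Omega)$, $B=(1,1)^\top$ and the constant period $\eta=\pi/\Omega$, we have $e^{\eta A}=-I$, which no scalar input can stabilize. On the other hand, if (H) and (HF) hold and $\Sigma$ is real, then every sampling with bounded periods is stabilizing.
\end{remark}

For a constant period $\eta>0$, set $\gamma(\lambda):=\int_0^\eta e^{\lambda t}\,dt$. We call \textit{alias class} an equivalence class of $\Sigma$ modulo $2\pi\ii/\eta$. Under (HF), each alias class is finite. We consider the following condition.
\begin{itemize}
\item[$(\mathrm{H}_\eta)$] For every alias class $\Lambda_0$ there is $c>0$ such that, for every family $(\varphi_\lambda)_{\lambda\in\Lambda_0}$ in $D(A^*)$,
$$\sum_{\lambda\in\Lambda_0}\Vert\varphi_\lambda\Vert\leq c\Big(\sum_{\lambda\in\Lambda_0}\Vert(\lambda-A^*)\varphi_\lambda\Vert+\Big\Vert\sum_{\lambda\in\Lambda_0}\gamma(\lambda)B^*\varphi_\lambda\Big\Vert\Big).$$
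\end{itemize}

\begin{theorem}\label{thm3}
The constant sequence $h=(\eta,\eta,\dots)$ is stabilizing if and only if {\rm(HF)} and $(\mathrm{H}_\eta)$ hold.
\end{theorem}

\begin{remark}\label{remKHN}
Suppose that $\lambda\mapsto e^{\eta\lambda}$ is injective on $\Sigma\cup\{0\}$, which is true when $\eta<\pi/\Omega$. Then the alias classes are singletons and $\gamma$ does not vanish on $\Sigma$, so $(\mathrm{H}_\eta)$ is equivalent to (H). Thus the nonpathological sampling theorem of \cite{KHN,Hautus} holds, for stabilizability, for every system satisfying (HF).
\end{remark}

\section{Riccati theory and convergence}\label{sec3}

\subsection{Closed-loop optimal control}

Given $h\in\Delta$ and a sequence $(\KK_n)_{n\in\N}$ of bounded nonnegative operators on $X$, we define the analogues of the matrices of \cite{BT1}:
\begin{align*}
\QQ_n&:=S(h_n)\KK_{n+1}e^{h_nA}+\int_0^{h_n}S(t)We^{tA}\,dt,\\
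\PP_n&:=J(h_n)\KK_{n+1}e^{h_nA}+\int_0^{h_n}J(t)We^{tA}\,dt,\\
\TT_n&:=J(h_n)\KK_{n+1}J(h_n)^*+\int_0^{h_n}J(t)WJ(t)^*\,dt+h_nR.
\end{align*}
The integrals are taken in the strong sense. These operators are bounded even if $B$ is not, and $\TT_n$ is coercive.

\begin{theorem}\label{thm4}
Let $\HH$ be uniformly stabilizing, for instance one of the sets of Theorem~\ref{thm2}. For every $h\in\HH$, the Riccati recursion
\begin{equation}\label{ric}
\KK_n=\QQ_n-\PP_n^*\TT_n^{-1}\PP_n,\qquad n\in\N,
\end{equation}
has a unique bounded nonnegative solution $(\KK_{h,n})_{n\in\N}$, and $\KK_{h,0}=\KK_h$. The optimal sampled-data control is
$$u_h^*(t)=-\TT_n^{-1}\PP_n\,q_h^*(s_n)\qquad\text{for $t\in[s_n,s_{n+1})$}.$$
There are $c,\alpha>0$, independent of $h\in\HH$ and of $q_0$, such that
\begin{equation}\label{decay}
\Vert q_h^*(t)\Vert+\Vert u_h^*\Vert_{\LL^2(t,\infty)}\leq ce^{-\alpha t}\Vert q_0\Vert\qquad\text{for $t\geq0$}.
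\end{equation}
\end{theorem}

\subsection{Convergence result}

\begin{theorem}\label{thm5}
Assume {\rm(H)} and {\rm(HF)}, and let $0<\eta<\pi/\Omega$. There is $c>0$ such that, for all $q_0\in X$ and all $h$ with $\Vert h\Vert_\Delta\leq\eta$,
\begin{gather}
c^{-1}\Vert u^*-\Pi_hu^*\Vert_{\LL^2}^2\leq\langle(\KK_h-\KK)q_0,q_0\rangle\leq c\Vert u^*-\Pi_hu^*\Vert_{\LL^2}^2,\label{cea1}\\
\Vert u_h^*-u^*\Vert_{\LL^2}+\sup_{t\geq0}\Vert q_h^*(t)-q^*(t)\Vert\leq c\Vert u^*-\Pi_hu^*\Vert_{\LL^2}.\label{cea2}
\end{gather}
As $\Vert h\Vert_\Delta\to0$, we have $u_h^*\to u^*$ in $\LL^2$, and $\KK_{h,n}\to\KK$ strongly, uniformly in $n$. Assume in addition that, for some $\theta<1$,
\begin{equation}\label{SE}
\Vert B^*S(t)\varphi\Vert\leq ct^{-\theta}\Vert\varphi\Vert\qquad\text{for $0<t\leq1$ and $\varphi\in D(A^*)$}.
\end{equation}
Then $u^*$ is continuous and $u_h^*\to u^*$ uniformly on $[0,\infty)$.
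\end{theorem}

\begin{remark}
Estimate~\eqref{SE} holds with $\theta=0$ if $B$ is bounded. It holds with $\theta=1/2$ if the semigroup is analytic, by \eqref{admres} with $\lambda=a+1/t$. If $u^*$ has a derivative in $\LL^2$, then \eqref{cea1} bounds the loss in cost by $c\Vert h\Vert_\Delta^2\Vert\dot u^*\Vert^2_{\LL^2}$.
\end{remark}

\begin{remark}
The operators $\KK_h$ need not converge in norm. Take $X=U=\ell^2(\N)$ with canonical basis $(e_k)$, $Ae_k=(-1+\ii k)e_k$ and $B=W=R=I$. Then $\KK=(\sqrt2-1)I$. For fixed $h$, the effect of a bounded set of $\E_h$ on the $k$-th mode tends to zero on bounded time intervals as $k\to\infty$. Hence $\langle\KK_he_k,e_k\rangle$ tends to the uncontrolled value $1/2$.
\end{remark}

\subsection{Some examples}

\paragraph{Conservative systems.} If $A$ is skew-adjoint and unbounded, as for the undamped wave, plate and Schr\"odinger equations, then its spectrum is an unbounded subset of $\ii\R$ and (HF) fails. Whatever the admissible actuator, the initial states having a piecewise constant control of finite cost with a positive dwell time form a meager subset of $X$.

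\paragraph{A damped wave equation.} Consider $w_{tt}+2dw_t=\Delta_xw+\kappa w+\mathbf{1}_{\mathcal O}u$ on a bounded connected domain, with Dirichlet conditions. Here $d>0$, $\kappa\in\R$, $\mathcal O$ is a nonempty open subset, and $X=\mathrm{H}^1_0\times\LL^2$. The generator is an orthogonal sum of $2\times2$ blocks with eigenvalues $-d\pm\sqrt{d^2+\kappa-\mu_k}$, where the $\mu_k$ are the Dirichlet eigenvalues. The eigenvectors of these blocks are asymptotically orthogonal. Hence $\alpha_\infty=d$ and $\Omega=0$.

The resolvent is compact and no Dirichlet eigenfunction vanishes on $\mathcal O$, so $(A+\alpha,B)$ satisfies (H) for every $\alpha$. Therefore every sampling with bounded periods is stabilizing, and the supremum in Corollary~\ref{cor} equals $d$. This remains so when $\mathcal O$ is the whole domain, although permanent feedbacks then achieve any rate.

\paragraph{A system without spectral decomposition.} Consider $q_t=\Delta_xq+v\cdot\nabla q+\kappa q+\mathbf{1}_{\mathcal O}u$ on $\R^p$, with constants $v\in\R^p$ and $\kappa>0$. Assume that $\mathcal O$ meets all cubes of some fixed size in sets of measure bounded away from zero. The spectrum $\{\kappa-|\xi|^2+\ii v\cdot\xi\mid\xi\in\R^p\}$ is connected and crosses the imaginary axis. The semigroup is analytic, so (HF) holds.

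To check (H), split $\varphi$ in the Fourier variable at $|\xi|^2=\kappa+1$. The norm of the high part is at most $\Vert(\lambda-A^*)\varphi\Vert$. The low part is controlled by its restriction to $\mathcal O$, by the Logvinenko--Sereda theorem \cite{LS}. Thus every $h$ with $\Vert h\Vert_\Delta<\pi/(|v|\sqrt\kappa)$ is stabilizing, and the optimal sampled-data controls converge uniformly.

\section{Proofs}

\subsection{Proof of Proposition~\ref{prop1}}\label{secprop}

By detectability and the Duhamel formula, there are $T,c>0$ such that $\Vert e^{TA}x\Vert\leq\frac12\Vert x\Vert+c\Vert W^{1/2}e^{\cdot A}x\Vert_{\LL^2(0,T)}$ for all $x\in X$. With \eqref{adm}, this gives
$$\Vert q(t+T)\Vert\leq\tfrac12\Vert q(t)\Vert+c\big(\Vert W^{1/2}q\Vert_{\LL^2(t,t+T)}+\Vert u\Vert_{\LL^2(t,t+T)}\big).$$
We take $t=kT$ and use Young's convolution inequality, then \eqref{adm} again. This bounds $\sum_k\max_{[kT,(k+1)T]}\Vert q\Vert^2$ by the right-hand side of \eqref{detect}, and the first part follows.

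Consequently, the pairs $(q_0,u)\in X\times\E$ of finite cost form a Hilbert space for the norm $(\Vert q_0\Vert^2+2\CC(q_0,u))^{1/2}$. The map $(q_0,u)\mapsto q_0$ is onto, so it restricts to an isomorphism on the orthogonal complement of its kernel. Write the inverse as $q_0\mapsto(q_0,u^*_\E)$. Orthogonality gives \eqref{pyth}, so $u^*_\E$ is the unique minimizer. The minimum is a continuous quadratic form in $q_0$.

\subsection{Necessity of the criterion}\label{secnec}

\begin{lemma}\label{lemnec}
Assume that $\Vert\varphi\Vert\leq c\Vert(\lambda-A^*)\varphi\Vert+\varepsilon(\lambda)\Vert B^*\varphi\Vert$ for all $\lambda\in\C_+$ and $\varphi\in D(A^*)$, where $\varepsilon(\lambda)\to0$ as $|\lambda|\to\infty$. Then {\rm(H)} and {\rm(HF)} hold.
\end{lemma}

\begin{proof}
Condition (H) is immediate, and the resolvent is bounded on $\re\lambda\geq a$. Let $0\leq\re\lambda\leq a$. Applying \eqref{admres} at the point $a+\ii\im\lambda$, we get
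$$\Vert B^*\varphi\Vert\leq c\big(\Vert(\lambda-A^*)\varphi\Vert+a\Vert\varphi\Vert\big).$$
Hence there are $c',\omega_1>0$ such that $\Vert\varphi\Vert\leq c'\Vert(\lambda-A^*)\varphi\Vert$ when $|\im\lambda|\geq\omega_1$. On a segment $[0,a]+\ii\omega$ with $|\omega|\geq\omega_1$, the resolvent of $A^*$ thus has norm at most $c'$ wherever it exists. It exists at the right endpoint, and the Neumann series extends it to the whole segment.
\end{proof}

We now prove the implications $3\Leftrightarrow4$, $1\Rightarrow2\Rightarrow4$ and $5\Rightarrow4$ of Theorem~\ref{thm1}.

Lemma~\ref{lemnec} gives $3\Rightarrow4$. Conversely, the inequality in (H) at $\lambda$ persists, with constant $2c_\lambda$, within distance $1/(2c_\lambda)$ of $\lambda$. It is therefore uniform on the compact set $[0,a]+\ii[-\omega_1,\omega_1]$. On the rest of $\C_+$ the resolvent is bounded. This gives $4\Rightarrow3$.

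The implication $1\Rightarrow2$ follows from Baire's theorem. Assume 2. Let $X_k$ be the set of all $q_0$ having a piecewise constant control with at most $k\psi(t)$ jumps in each $[0,t]$ and with $\Vert q\Vert_{\LL^2}+\Vert u\Vert_{\LL^2}\leq k$. The closure of some $X_k$ contains a ball. Taking differences and rescaling, we find $M>0$ and a dense subset of the unit ball of $X$ whose elements have controls with at most $2k\psi(t)$ jumps and with $\Vert q\Vert_{\LL^2}+\Vert u\Vert_{\LL^2}\leq M$.

For such an initial state $q_0$, there is $T\leq T_0:=4M^2$ such that $\Vert q(T)\Vert\leq1/2$. For $\lambda\in\C_+$ and $\varphi\in D(A^*)$, we have
\begin{equation}\label{ident}
\langle q_0,\varphi\rangle=e^{-\bar\lambda T}\langle q(T),\varphi\rangle+\int_0^Te^{-\bar\lambda t}\langle q(t),(\lambda-A^*)\varphi\rangle\,dt-\Big\langle\int_0^Te^{-\bar\lambda t}u(t)\,dt,B^*\varphi\Big\rangle.
\end{equation}
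The control has at most $N:=2k\psi(T_0)+1$ intervals of constancy in $[0,T]$. On such an interval, of length $l$, the integral of $e^{-\bar\lambda t}$ has modulus at most $\min(l,2/|\lambda|)$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{hold}
\Big\Vert\int_0^Te^{-\bar\lambda t}u(t)\,dt\Big\Vert\leq M\big(N\min(T_0,2/|\lambda|)\big)^{1/2}.
\end{equation}
We take the supremum over $q_0$ in \eqref{ident} and absorb the first term on the right, which is at most $\frac12\Vert\varphi\Vert$. This yields the assumption of Lemma~\ref{lemnec}, and hence $2\Rightarrow4$.

If $(A,B)$ is optimizable, the same argument applies without counting jumps, with the bound $MT_0^{1/2}$ in place of \eqref{hold}. It gives (H), and hence $5\Rightarrow4$.

\subsection{Preliminaries for Theorems~\ref{thm2} and~\ref{thm3}}\label{secancient}

Throughout this section we assume (HF). The first lemma is essentially contained in \cite{Blake,BBS}. We include its short proof.

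\begin{lemma}\label{lemsplit}
Let $\Gamma$ be the polygonal path through $-\ii\omega_1$, $a-\ii\omega_1$, $a+\ii\omega_1$, $\ii\omega_1$, and set
$$S_1(t):=\frac1{2\pi\ii}\int_\Gamma e^{\lambda t}(\lambda-A^*)^{-1}\,d\lambda.$$
Then $\Vert S(t)-S_1(t)\Vert\leq c/t$ for all $t>0$.
\end{lemma}

\begin{proof}
Let $x,y$ be unit vectors and set $k(\omega):=\Vert(a+\ii\omega-A^*)^{-1}x\Vert\,\Vert(a-\ii\omega-A)^{-1}y\Vert$. The Plancherel theorem gives $\int_\R k\leq c$, and the Riemann--Lebesgue lemma shows that $k$ vanishes at infinity. By the resolvent identity and (HF),
$$|\langle(\lambda-A^*)^{-2}x,y\rangle|\leq c\,k(\im\lambda)\qquad\text{if $0\leq\re\lambda\leq a$ and $|\im\lambda|\geq\omega_1$}.$$
In the absolutely convergent inversion formula
$$t\langle S(t)x,y\rangle=\frac1{2\pi\ii}\int_{a+\ii\R}e^{\lambda t}\langle(\lambda-A^*)^{-2}x,y\rangle\,d\lambda,$$
we can therefore move the contour to $\Gamma\cup\{\ii\omega\mid|\omega|\geq\omega_1\}$. The two half-lines contribute at most $c$. An integration by parts shows that $\Gamma$ contributes $t\langle S_1(t)x,y\rangle$, up to two bounded endpoint terms.
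\end{proof}

Let $\mathbf X$ be the Banach space of bounded sequences $(x_j)$ in $X$ modulo null sequences, with norm $\limsup_j\Vert x_j\Vert$. Define $\mathbf U$ in the same way. Bounded operators act termwise on these spaces, with unchanged norms.

We call \textit{ancient orbit} a map $z:\R\to\mathbf X$ that is bounded on $(-\infty,0]$ and satisfies $z(t+\tau)=S(\tau)z(t)$ for all $t\in\R$ and $\tau\geq0$. The semigroup need not be strongly continuous on $\mathbf X$, but ancient orbits turn out to be very regular.

\begin{lemma}\label{lementire}
Every ancient orbit $z$ extends to an entire function. The function
$$Y_z(t):=G\Big(a\int_0^tz(\tau)\,d\tau-z(t)\Big)\in\mathbf U$$
is entire of exponential type. For every $\omega>\Omega$, it satisfies $\Vert Y_z(\ii\tau)\Vert\leq c_\omega e^{\omega|\tau|}$ for $\tau\in\R$. Moreover
\begin{equation}\label{YJ}
Y_z(t+l)-Y_z(t)=J(l)z(t)\qquad\text{for $t\in\R$ and $l>0$}.
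\end{equation}
\end{lemma}

\begin{proof}
\textbf{\textit{1.}} Fix $t\in\R$ and $l>0$, and let $(x_j)$ represent $z(t)$. Set
$$\rho(\delta):=\limsup_j\ \sup\big\{\Vert S(\tau)x_j-S(\tau')x_j\Vert\ \big|\ \tau,\tau'\in[0,l],\ |\tau-\tau'|\leq\delta\big\}.$$
If $L>0$ and $(x_j')$ represents $z(t-L)$, then $x_j-S(L)x_j'\to0$. Since $S_1$ is locally Lipschitz in operator norm, Lemma~\ref{lemsplit} gives
$$\rho(\delta)\leq(c_L\delta+2c/L)\Vert z(t-L)\Vert.$$
The last factor is bounded independently of $L$, so $\rho(\delta)\to0$ as $\delta\to0$. Hence $z$ is continuous. Comparing integrals with Riemann sums, we also obtain, for every $\lambda\in\C$,
$$\Big(\int_0^le^{-\lambda\tau}S(\tau)\,d\tau\Big)z(t)=\int_0^le^{-\lambda\tau}z(t+\tau)\,d\tau,$$
where the operator on the left is defined on $X$ and acts termwise. For $\lambda=0$, this identity and \eqref{defJ} give \eqref{YJ}. For $\lambda$ in the resolvent set of $A^*$, it gives
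\begin{equation}\label{laplace}
\int_t^{t'}e^{-\lambda\tau}z(\tau)\,d\tau=(\lambda-A^*)^{-1}\big(e^{-\lambda t}z(t)-e^{-\lambda t'}z(t')\big)\qquad\text{for $t<t'$}.
\end{equation}

\textbf{\textit{2.}} Define $\hat z(\lambda):=(\lambda-A^*)^{-1}z(0)$ on the resolvent set, and $\hat z(\lambda):=-\int_{-\infty}^0e^{-\lambda\tau}z(\tau)\,d\tau$ for $\re\lambda<0$. The two definitions agree where both apply, by \eqref{laplace} with $t'=0$ and $t\to-\infty$. Thus $\hat z$ is holomorphic on $\C\setminus\Sigma$.

By (HF) and the Neumann series, there is $\varepsilon>0$ such that the resolvent is bounded for $\re\lambda\geq-\varepsilon$ and $|\lambda|$ large. The second definition shows that $\hat z$ is bounded on $\re\lambda\leq-\varepsilon$. Hence $\hat z$ is holomorphic at infinity. It vanishes there, because it tends to $0$ along the positive real axis.

Let $\omega>\Omega$ and set
$$\tilde z(t):=\frac1{2\pi\ii}\oint e^{\lambda t}\hat z(\lambda)\,d\lambda,\qquad t\in\C,$$
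where the contour is the boundary of $[-1,a]+\ii[-\omega,\omega]$. By Cauchy's formula, $\int_0^\infty e^{-\lambda t}\tilde z(t)\,dt=\hat z(\lambda)$ for $\re\lambda>a$, and $-\int_{-\infty}^0e^{-\lambda t}\tilde z(t)\,dt=\hat z(\lambda)$ for $\re\lambda<-1$. The function $z$ satisfies the same two identities, by \eqref{laplace} and by definition. Uniqueness of the Laplace transform gives $z=\tilde z$ on $\R$. Finally $\Vert\tilde z(t)\Vert\leq c_\omega e^{a|\re t|+\omega|\im t|}$, which gives the bounds on $Y_z$.
\end{proof}

We say that closed sets $\mathbb S_j\subset\R$ converge to a closed set $\mathbb S$ if their distance functions converge locally uniformly to that of $\mathbb S$.

\begin{proposition}\label{propcomp}
Let $\HH\subset\Delta$ be invariant but not uniformly stabilizing. Then there are an ancient orbit $z\neq0$, elements $h^j\in\HH$ and numbers $b_j\geq0$ such that the sets $\mathbb S_j:=\{b_j-s_n^{h^j}\mid n\in\N\}$ converge to a closed set $\mathbb S$ on which $Y_z$ is constant.
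\end{proposition}

\begin{proof}
\textbf{\textit{1.}} Let $\ell:=\sup_{h\in\HH}\Vert h\Vert_\Delta$. For an integer $j\geq1$ and $h\in\HH$, let $L\in[j,j+\ell]$ be the first sampling time that is at least $j$. Write $y_\varphi:=B^*S(L-\cdot)\varphi$. Suppose that, for some $j$, we have
\begin{equation}\label{WO}
\Vert S(L)\varphi\Vert\leq\tfrac12\Vert\varphi\Vert+j\Vert\Pi_hy_\varphi\Vert_{\LL^2(0,L)}\qquad\text{for all $h\in\HH$ and $\varphi\in X$}.
\end{equation}
Given $q_0$, we apply the Hahn--Banach theorem to the functional $(\varphi,\Pi_hy_\varphi)\mapsto\langle S(L)\varphi,q_0\rangle$. It provides $x\in X$ and $v\in\LL^2(0,L;U)$, with $\Vert x\Vert\leq\frac12\Vert q_0\Vert$ and $\Vert v\Vert_{\LL^2}\leq j\Vert q_0\Vert$, such that
$$\langle S(L)\varphi,q_0\rangle=\langle\varphi,x\rangle-\langle\Pi_hy_\varphi,v\rangle_{\LL^2(0,L)}\qquad\text{for all $\varphi\in X$}.$$
By \eqref{dual}, the control $\Pi_hv$ steers $q_0$ to $x$ in time $L$. Since $\HH$ is invariant, we can repeat this step from time $L$, halving the norm of the state each time. By \eqref{adm}, the resulting control has cost at most $c\Vert q_0\Vert^2$, with $c$ independent of $h$. This contradicts the assumption. Hence \eqref{WO} fails for every $j$.

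\textbf{\textit{2.}} Let $h^j$, $L_j$ and $\varphi_j$ violate \eqref{WO}. Set $\varepsilon_j:=L_j^{-1/2}$, and let $t_j$ maximize $e^{\varepsilon_jt}\Vert S(t)\varphi_j\Vert$ over $[0,L_j]$. The maximum is at least $\frac12e^{\sqrt{L_j}}\Vert\varphi_j\Vert$, so the growth bound on $S$ forces $t_j\to\infty$. Moreover $\Vert S(t_j)\varphi_j\Vert\geq\Vert S(L_j)\varphi_j\Vert$.

We normalize $\varphi_j$ so that $\Vert S(t_j)\varphi_j\Vert=1$, and we set $z_j(t):=S(t_j+t)\varphi_j$ for $t\geq-t_j$. Then
$$\Vert z_j(t)\Vert\leq e^{\varepsilon_j|t|}\quad\text{on $[-t_j,0]$},\qquad\Vert\Pi_{h^j}y_{\varphi_j}\Vert_{\LL^2(0,L_j)}\leq1/j.$$
Let $z(t)$ be the class in $\mathbf X$ of the sequence $(z_j(t))$, which is defined for large $j$. Then $z$ is an ancient orbit and $\Vert z(0)\Vert=1$.

\textbf{\textit{3.}} Take $b_j:=L_j-t_j$. Each $\mathbb S_j$ meets $[-\ell,0]$. By Ascoli's theorem we may assume, after passing to a subsequence before defining $z$, that $\mathbb S_j$ converges to a closed set $\mathbb S$.

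Let $t<t'$ belong to $\mathbb S$, and choose $r_j,r_j'\in\mathbb S_j$ with $r_j\to t$ and $r_j'\to t'$. Between two sampling times, a function and its projection have the same integral. Hence, for large $j$,
$$\Big\Vert\int_{r_j}^{r_j'}B^*z_j\Big\Vert\leq\frac{|r_j'-r_j|^{1/2}}{j}.$$
By admissibility, $B^*z_j$ is bounded in $\LL^2(t-1,t'+1;U)$. It follows that $J(t'-t)z_j(t)=\int_t^{t'}B^*z_j$ tends to $0$. By \eqref{YJ}, we get $Y_z(t)=Y_z(t')$.
\end{proof}

We now fix a period $\eta>0$ and relate $(\mathrm H_\eta)$ to the Hautus test of the discrete-time system.

\begin{lemma}\label{lemalias}
Condition $(\mathrm H_\eta)$ holds if and only if, for every $\mu\in\C$ with $0<|\mu|\leq1$, there is $c_\mu>0$ such that
\begin{equation}\label{DH}
\Vert\varphi\Vert\leq c_\mu\big(\Vert\varphi-\mu S(\eta)\varphi\Vert+\Vert J(\eta)\varphi\Vert\big)\qquad\text{for all $\varphi\in X$}.
\end{equation}
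\end{lemma}

\begin{proof}
Let $\lambda\in\C$ be fixed, let $x\in D(A^*)$ and set $\rho:=\Vert(\lambda-A^*)x\Vert$. We have
\begin{equation}\label{BG}
B^*x=(a-\lambda)Gx+G(\lambda-A^*)x.
\end{equation}
The Duhamel formula, followed by \eqref{defJ} and \eqref{BG}, gives
\begin{equation}\label{approx}
S(t)x=e^{\lambda t}x+O(\rho)\quad\text{on $[0,\eta]$},\qquad J(\eta)x=\gamma(\lambda)B^*x+O(\rho).
\end{equation}
Fix $\mu$, and set $\Lambda:=\{\lambda\mid e^{-\lambda\eta}=\mu\}\subset\C_+$ and $\Lambda_0:=\Lambda\cap\Sigma$. The set $\Lambda_0$ is empty or is an alias class, and every alias class arises in this way. Up to a common factor, the functions $e^{\lambda t}$, $\lambda\in\Lambda$, form the Fourier basis of $\LL^2(0,\eta)$.

\textbf{\textit{1.}} Assume \eqref{DH}. Given $(\varphi_\lambda)_{\lambda\in\Lambda_0}$, set $\varphi:=\sum\varphi_\lambda$ and $\rho:=\sum\Vert(\lambda-A^*)\varphi_\lambda\Vert$. By \eqref{approx},
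$$\varphi-\mu S(\eta)\varphi=O(\rho),\qquad J(\eta)\varphi=\sum_{\lambda\in\Lambda_0}\gamma(\lambda)B^*\varphi_\lambda+O(\rho).$$
Also $\varphi_\lambda=\eta^{-1}\int_0^\eta e^{-\lambda t}S(t)\varphi\,dt+O(\rho)$, so that $\Vert\varphi_\lambda\Vert\leq c(\Vert\varphi\Vert+\rho)$. With \eqref{DH}, this gives the inequality in $(\mathrm H_\eta)$.

\textbf{\textit{2.}} Assume $(\mathrm H_\eta)$. Given $\varphi\in X$, set $r:=\varphi-\mu S(\eta)\varphi$ and
$$\varphi_\lambda:=\frac1\eta\int_0^\eta e^{-\lambda t}S(t)\varphi\,dt\in D(A^*)\qquad\text{for $\lambda\in\Lambda$}.$$
Then $(\lambda-A^*)\varphi_\lambda=r/\eta$, and $S(t)\varphi=\sum_{\lambda\in\Lambda}e^{\lambda t}\varphi_\lambda$ in $\LL^2(0,\eta;X)$.

By (HF), the resolvent is uniformly bounded on $\Lambda\setminus\Lambda_0$. For $\lambda$ in this set, the resolvent identity gives $\Vert\varphi_\lambda\Vert\leq c\Vert(\lambda+a-A^*)^{-1}r\Vert$. Now
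$$(\lambda+a-A^*)^{-1}r=\int_0^\eta e^{-\lambda t}f(t)\,dt,\qquad f(t):=\sum_{k\geq0}\mu^ke^{-a(t+k\eta)}S(t+k\eta)r,$$
and $\Vert f(t)\Vert\leq c\Vert r\Vert$. Bessel's inequality yields $\sum_{\lambda\in\Lambda\setminus\Lambda_0}\Vert\varphi_\lambda\Vert^2\leq c\Vert r\Vert^2$.

Set $\varphi':=\varphi-\sum_{\lambda\in\Lambda_0}\varphi_\lambda$. The last bound and \eqref{approx} give $\Vert S(\cdot)\varphi'\Vert_{\LL^2(0,\eta)}\leq c\Vert r\Vert$, and hence $\Vert S(\eta)\varphi'\Vert\leq c\Vert r\Vert$. By \eqref{approx} again, $\Vert\varphi'-\mu S(\eta)\varphi'\Vert\leq c\Vert r\Vert$. Thus $\Vert\varphi'\Vert\leq c\Vert r\Vert$, and consequently
$$J(\eta)\varphi=\sum_{\lambda\in\Lambda_0}\gamma(\lambda)B^*\varphi_\lambda+O(\Vert r\Vert).$$
If $\Lambda_0$ is empty, then $\varphi=\varphi'$ and \eqref{DH} is proved. Otherwise it follows from $(\mathrm H_\eta)$.
\end{proof}

\begin{lemma}\label{lemper}
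Assume $(\mathrm H_\eta)$. If $z$ is an ancient orbit and $Y_z$ is constant on $b-\eta\N$ for some $b\in\R$, then $z=0$.
\end{lemma}

\begin{proof}
Let $\mathcal Z$ be the Banach space of bounded sequences $(\mathbf x_k)_{k\geq1}$ in $\mathbf X$ such that $S(\eta)\mathbf x_{k+1}=\mathbf x_k$ and $J(\eta)\mathbf x_k=0$ for all $k$, with the supremum norm. Suppose that $z\neq0$. By \eqref{YJ}, the sequence $\mathbf x_k=z(b-k\eta)$ is a nonzero element of $\mathcal Z$.

The shift $(\mathbf x_k)\mapsto(\mathbf x_{k+1})$ is a contraction of $\mathcal Z$, and it is bounded below because $\mathbf x_k=S(\eta)\mathbf x_{k+1}$. A boundary point $\mu$ of its spectrum is an approximate eigenvalue, so $0<|\mu|\leq1$. For every $\delta>0$, there is thus an element of norm $1$ in $\mathcal Z$ with $\Vert\mathbf x_{k+1}-\mu\mathbf x_k\Vert\leq\delta$ for all $k$. Applying $S(\eta)$, we get $\Vert\mathbf x_k-\mu S(\eta)\mathbf x_k\Vert\leq\Vert S(\eta)\Vert\delta$.

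By Lemma~\ref{lemalias}, Inequality~\eqref{DH} holds, and it passes from $X$ to $\mathbf X$ by taking upper limits. It gives $1\leq c_\mu\Vert S(\eta)\Vert\delta$, which is false for small $\delta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm2}}

The first statement is the case $m=1$, $\ell=\eta$ of the second. The set $\HH$ is invariant. Suppose that it is not uniformly stabilizing, and let $z$ and $\mathbb S$ be given by Proposition~\ref{propcomp}.

Since $b_j\geq0$, each closed interval of length $\ell$ in $(-\infty,0]$ contains $m$ points of $\mathbb S_j$ at mutual distances at least $\delta$. It therefore contains $m$ distinct points of $\mathbb S$. Hence
\begin{equation}\label{dens}
\liminf_{r\to\infty}\frac{\#(\mathbb S\cap[-r,0])}{r}\geq\frac m\ell.
\end{equation}
Choose $\omega$ with $\Omega<\omega<\pi m/\ell$. Fix $t_0\in\mathbb S$, and let $f$ be the composition of $Y_z-Y_z(t_0)$ with a continuous linear functional on $\mathbf U$. By Lemma~\ref{lementire}, $f$ is entire of exponential type and $|f(\ii\tau)|\leq ce^{\omega|\tau|}$.

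We conclude as in Carlson's theorem. Suppose that $f\neq0$, and let $N(x)$ be the number of its zeros in $[-x,0]$. Carleman's formula in the left half-plane (see \cite{Boas}) gives, as $r\to\infty$,
$$\int_1^r\frac{N(x)}{x^2}\,dx\leq\frac1{2\pi}\int_1^r\Big(\frac1{\tau^2}-\frac1{r^2}\Big)\log|f(\ii\tau)f(-\ii\tau)|\,d\tau+O(1)\leq\frac\omega\pi\log r+O(1).$$
This contradicts \eqref{dens}, since $f$ vanishes on $\mathbb S$. Hence $f=0$ for every functional, so $Y_z$ is constant on $\R$.

Now take any period $0<\eta<\pi/\omega$. By Remark~\ref{remKHN}, Condition (H) implies $(\mathrm H_\eta)$. Lemma~\ref{lemper} gives $z=0$, a contradiction.

\subsection{Proof of Theorem~\ref{thm3}}

Assume (HF) and $(\mathrm H_\eta)$. If $h$ were not stabilizing, Proposition~\ref{propcomp} would apply to $\HH=\{h\}$. The limit set $\mathbb S$ would contain a progression $b-\eta\N$, contradicting Lemma~\ref{lemper}.

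Conversely, assume that $h$ is stabilizing. Then (HF) holds by Section~\ref{secnec}, so it suffices to prove \eqref{DH}. Let $\varphi\in X$. For the initial state $q_0=\varphi$, let $u_n$ be the values of the optimal control and set $q_n:=q_h^*(n\eta)$. By Proposition~\ref{prop1} and \eqref{avg}, there is $M$ independent of $\varphi$ such that
$$\sum_n\big(\Vert q_n\Vert^2+\Vert u_n\Vert^2\big)\leq M^2\Vert\varphi\Vert^2.$$
Hence $\Vert q_N\Vert\leq\frac12\Vert\varphi\Vert$ for some $N\leq4M^2+1$. Let $0<|\mu|\leq1$ and $r:=\varphi-\mu S(\eta)\varphi$. By \eqref{dual},
$$\langle q_n,\varphi\rangle=\bar\mu\langle q_{n+1},\varphi\rangle+\langle q_n,r\rangle-\bar\mu\langle u_n,J(\eta)\varphi\rangle.$$
Iterating from $n=0$ to $N-1$ gives $\Vert\varphi\Vert^2\leq\frac12\Vert\varphi\Vert^2+c\Vert\varphi\Vert\big(\Vert r\Vert+\Vert J(\eta)\varphi\Vert\big)$, which is \eqref{DH}.

\subsection{End of the proof of Theorem~\ref{thm1} and proof of Corollary~\ref{cor}}

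Theorem~\ref{thm2} gives $4\Rightarrow1$ and $4\Rightarrow5$, and $6\Rightarrow1$ is clear. It remains to prove $3\Rightarrow6$. If \eqref{SH} holds with constant $c$, then it holds for $(A+\alpha,B)$ with constant $2c$ when $\alpha=1/(2c)$. The conclusion therefore follows from the next lemma.

\begin{lemma}\label{lememul}
Let $\alpha>0$ be such that $(A+\alpha,B)$ satisfies {\rm(H)} and {\rm(HF)}. Then Assertion 6 holds with this rate $\alpha$.
\end{lemma}

\begin{proof}
By \eqref{BG}, the pair $(A+\alpha,G^*)$ also satisfies (H), so it is optimizable by Theorem~\ref{thm2}. Its control operator is bounded. The classical linear-quadratic theory \cite[Section 6.2]{CZ} then provides $F_0\in\mathcal L(X,U)$ such that $A+\alpha+G^*F_0$ generates an exponentially stable semigroup. We set $F:=F_0(a-A)^{-1}$.

Let $\eta\leq1$ and let $\sigma$ be as in Assertion 6. The closed-loop system has a unique continuous solution, by \eqref{adm} and the contraction principle on short intervals. The function $\xi:=(a-A)^{-1}q$ satisfies
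\begin{equation}\label{xi}
\dot\xi=A\xi+G^*u=a\xi-q+G^*u.
\end{equation}
Moreover $u=F_0\xi+w$, where $w(t):=F_0\big(\xi(\sigma(t))-\xi(t)\big)$.

Write $|f|_t:=\sup_{0\leq\tau\leq t}e^{\alpha\tau}\Vert f(\tau)\Vert$. The constants below do not depend on $t$, $\eta$ or $\sigma$. The last expression in \eqref{xi} gives $|\dot\xi|_t\leq c|q|_t$, and hence
\begin{equation}\label{w}
|w|_t\leq c\eta|q|_t.
\end{equation}
Since $\dot\xi=(A+G^*F_0)\xi+G^*w$, the choice of $F_0$ gives
\begin{equation}\label{xiu}
|\xi|_t+|u|_t\leq c\big(\Vert q_0\Vert+|w|_t\big).
\end{equation}
We apply Lemma~\ref{lemsplit} to $A+\alpha$ and take adjoints. For some $L>0$, the operator $e^{\alpha L}e^{LA}$ is within distance $1/2$ of an integral of resolvents of $A$ over a compact path. By the resolvent identity,
$$e^{\alpha L}\Vert e^{LA}x\Vert\leq\tfrac12\Vert x\Vert+c\Vert(a-A)^{-1}x\Vert\qquad\text{for all $x\in X$}.$$
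We use this estimate and \eqref{adm} on $[\tau-L,\tau]$ when $\tau>L$, and \eqref{adm} alone when $\tau\leq L$. This gives
$$|q|_t\leq\tfrac12|q|_t+c\big(\Vert q_0\Vert+|\xi|_t+|u|_t\big).$$
With \eqref{w} and \eqref{xiu}, we obtain $|q|_t\leq c\Vert q_0\Vert+c\eta|q|_t$. It suffices to choose $\eta\leq1/(2c)$.
\end{proof}

We now prove Corollary~\ref{cor}. We have seen that $\min(\alpha_{\rm p},\alpha_\infty)>0$. Every positive rate below this number is achieved, by the implication $5\Rightarrow4$ and Lemma~\ref{lememul}.

Conversely, suppose that a feedback achieves the rate $\alpha'$, and let $0<\alpha<\alpha'$. The control also decays at the rate $\alpha'$, because $\Vert h\Vert_\Delta<\infty$. Hence $(A+\alpha,B)$ is optimizable. Choose $T$ such that $e^{\alpha T}\Vert q(T)\Vert\leq\frac12\Vert q_0\Vert$ for all $q_0$. Identity~\eqref{ident} is valid for $\re\lambda\geq-\alpha$, and so is \eqref{hold} with $T_0=T$ and other constants. Taking the supremum over $\Vert q_0\Vert\leq1$, we obtain the assumption of Lemma~\ref{lemnec} for $(A+\alpha,B)$. Thus $\alpha\leq\min(\alpha_{\rm p},\alpha_\infty)$.

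\subsection{Proof of Theorem~\ref{thm4}}

We use dynamic programming, as in \cite{BT1}. Let $\KK_{h,n}$ be the operator given by Proposition~\ref{prop1} for the sampling $(h_{n+k})_{k\in\N}\in\HH$. These operators are uniformly bounded. Separating the first sampling interval from the others, we get
$$\langle\KK_{h,n}y,y\rangle=\min_{v\in U}\big(\langle\QQ_ny,y\rangle+2\re\langle\PP_ny,v\rangle+\langle\TT_nv,v\rangle\big).$$
The unique minimizer is $v=-\TT_n^{-1}\PP_ny$. This gives \eqref{ric} and the feedback formula.

Let $(\KK_n)$ be any bounded nonnegative solution of \eqref{ric}. For a control with values $u_n$, set $d_n:=u_n+\TT_n^{-1}\PP_nq(s_n)$. Completing squares gives
$$\int_0^{s_N}\big(\langle Wq,q\rangle+\langle Ru,u\rangle\big)+\langle\KK_Nq(s_N),q(s_N)\rangle=\langle\KK_0q_0,q_0\rangle+\sum_{n<N}\langle\TT_nd_n,d_n\rangle.$$
The choice $d_n=0$ yields $\KK_h\leq\KK_0$. The choice $u=u_h^*$, for which $q(s_N)\to0$, yields $\KK_h\geq\KK_0$. The same argument applies from each $s_n$, which proves uniqueness.

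Finally, let $\ell:=\sup_{h\in\HH}\Vert h\Vert_\Delta$ and $e(t):=\int_t^\infty(\Vert q_h^*\Vert^2+\Vert u_h^*\Vert^2)$. The tail of an optimal control is optimal, so \eqref{detect} gives $e(s_n)\leq c\Vert q_h^*(s_n)\Vert^2$. Given $t\geq0$, choose $s_n\in[t+1,t+1+\ell]$. Applying \eqref{avg} on $[s_n-1,s_n]$, we obtain
$$e(t+1+\ell)\leq e(s_n)\leq c\big(e(t)-e(t+1+\ell)\big).$$
Hence $e(t+1+\ell)\leq\frac c{1+c}e(t)$. Since $e(0)\leq c\Vert q_0\Vert^2$, Estimate~\eqref{decay} follows from \eqref{avg} and \eqref{adm}.

\subsection{Proof of Theorem~\ref{thm5}}

\textbf{\textit{1.}} The averaged control $\Pi_hu^*$ may have infinite cost, so we correct it. Set $w:=\Pi_hu^*-u^*$. Choose sampling times $0=r_0<r_1<\cdots$ with $1\leq r_{k+1}-r_k\leq1+\eta$, and let $I_k:=[r_k,r_{k+1})$.

We define a control $v_k$, with trajectory $x_k$ starting from $0$, as follows. It vanishes before $r_k$ and equals $w$ on $I_k$. After $r_{k+1}$, it is the optimal sampled-data control for the state $x_k(r_{k+1})$. By \eqref{adm}, Theorem~\ref{thm2} and \eqref{decay},
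$$\Vert v_k\Vert_{\LL^2(I_l)}+\Vert x_k\Vert_{\LL^2(I_l)}\leq ce^{-\alpha(l-k)}\Vert w\Vert_{\LL^2(I_k)}\qquad\text{for $l\geq k$}.$$
By Young's inequality, the locally finite sum $v:=\sum_kv_k$ satisfies $\CC(0,v)\leq c\Vert w\Vert_{\LL^2}^2$. Moreover $v-w\in\E_h$, so that $u^*+v=\Pi_hu^*+(v-w)\in\E_h$. Using \eqref{pyth} twice, with $\E=\LL^2$, we get
$$\CC(0,u_h^*-u^*)=\tfrac12\langle(\KK_h-\KK)q_0,q_0\rangle\leq\CC(0,v)\leq c\Vert w\Vert_{\LL^2}^2.$$
Estimates~\eqref{cea1} and~\eqref{cea2} now follow from \eqref{detect} and from $\Vert u_h^*-u^*\Vert_{\LL^2}\geq\Vert w\Vert_{\LL^2}$.

\textbf{\textit{2.}} We have $\Vert u^*-\Pi_hu^*\Vert_{\LL^2}\to0$ as $\Vert h\Vert_\Delta\to0$, by density of the continuous compactly supported functions. Since $\KK_h-\KK\geq0$,
$$\Vert(\KK_h-\KK)q_0\Vert^2\leq\Vert\KK_h\Vert\,\langle(\KK_h-\KK)q_0,q_0\rangle\to0.$$
Each $\KK_{h,n}$ is the operator associated with a sampling whose periods are at most $\Vert h\Vert_\Delta$. The strong convergence is therefore uniform in $n$.

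\textbf{\textit{3.}} Assume \eqref{SE}, so that $B^*S(t)$ extends to a bounded operator for $t>0$. For each $n$, the restriction of $u_h^*$ to $[0,s_n)$ is optimal for the finite-horizon problem with terminal weight $\KK_{h,n}$. By \eqref{dual}, the first-order condition reads $Ru_h^*=\Pi_hg_h$ on $[0,s_n)$, where
$$g_h(t):=-B^*S(s_n-t)\KK_{h,n}q_h^*(s_n)-\int_t^{s_n}B^*S(\tau-t)Wq_h^*(\tau)\,d\tau.$$
In the same way $Ru^*=g$ on $[0,s_n)$, where $g$ is defined with $\KK$ and $q^*$. By \eqref{SE}, this formula shows that $u^*$ is continuous and tends to $0$ at infinity. It is thus uniformly continuous, and $\Pi_hu^*\to u^*$ uniformly.

Let $\Vert h\Vert_\Delta\leq1$. Given a sampling interval $I$, choose $n$ such that $1\leq s_n-t\leq3$ for all $t\in I$. Then \eqref{SE} gives
$$\sup_I\Vert u_h^*-\Pi_hu^*\Vert\leq c\sup_I\Vert g_h-g\Vert\leq c\sup_{t\geq0}\Vert q_h^*(t)-q^*(t)\Vert+c\sup_{t\geq0}\Vert(\KK_{h,n}-\KK)q^*(t)\Vert.$$
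The first term tends to $0$ by \eqref{cea2}. The range of $q^*$ is relatively compact, since $q^*$ is continuous and tends to $0$. By Step 2 and the uniform bound on $\KK_{h,n}$, the second term tends to $0$ uniformly in $n$. This completes the proof.

\section{Conclusion}

For autonomous linear systems in Hilbert spaces with an admissible control operator, we have shown that the weighted Hautus inequality~\eqref{SH} decides whether sampled-data stabilization is possible. When it holds, the unstable spectrum alone gives a sufficient sampling rate. The optimal sampled-data controls are then Riccati feedbacks, and they converge in $\LL^2$ to the optimal permanent control.

Some questions remain open. The bound on $\KK_h$ in Theorem~\ref{thm2} comes from an argument by contradiction, and it would be useful to estimate it as the periods approach $\pi/\Omega$. Uniform convergence of the controls has been proved only under \eqref{SE}, which leaves out hyperbolic equations with boundary control. We have not treated unbounded observation operators or output feedback, nor the nonlinear dynamics and final state constraints raised in \cite{BT1}.

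Finally, when (HF) fails, Theorem~\ref{thm1} excludes generic initial states but says nothing about smooth ones. For a general optimizable system, it remains to determine which initial states have a finite sampled-data cost, and whether that cost converges to the permanent one.

\end{document}
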